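# Plain Backward Induction Is Enough: A Short Proof of Classical and Quantum Regret Bounds under a Generative Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ambainis, Doriguello and Lim bounded the regret of an agent that occasionally has access to a classical or quantum simulator of its environment. We give a short proof of their bounds and of the planning results behind them. The main step is a deterministic lemma showing that Bellman errors proportional to the standard deviation need no correction. For finite horizons, unmodified backward induction then replaces both of their quantum algorithms, with no epochs, variance reduction, variance estimates or one-sided errors. The same tools re-prove the planning theorems that they import. One branch of their discounted quantum bound uses a theorem outside its proven range. We obtain that branch only with an additional term, independent of the number of time steps.

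## 1 Introduction

In reinforcement learning (RL), an agent collects rewards in an environment with unknown dynamics. The usual model is a Markov Decision Process (MDP) $\langle\mathcal S,\mathcal A,p,r\rangle$ with $S$ states, $A$ actions, known rewards $r(s,a)\in[0,1]$ and unknown transition probabilities $p(\cdot|s,a)$.

Ambainis, Doriguello and Lim [1] let the agent earn simulator queries by acting. Their main theorem [1, Results 3–5] bounds the regret for finite-horizon, discounted and undiscounted MDPs. With a linear query budget, the regret after $T$ steps is $\widetilde O(\sqrt T)$ classically and $\operatorname{poly}\log T$ quantumly. Almost all the work lies in computing good policies from few queries. For this they analyse three quantum algorithms and import four further theorems.

Here we prove these bounds without importing any result on learning MDPs. Besides textbook dynamic programming, we use quantum mean estimation, quantum maximum finding and Bernstein's inequality.

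The idea is as follows. Estimating the mean of an approximate value function $u$ causes an error proportional to its standard deviation $\sigma(u)\le\sigma(V^*)+\sigma(u-V^*)$. A total-variance inequality controls the first term. The same inequality applies to $u-V^*$, and shows that the second term contributes less than half of the total error. It can therefore be absorbed, and the algorithm never has to estimate or compensate for its own noise.

There are two qualifications. Both arise because [1] quotes earlier theorems without their restrictions on the accuracy $\varepsilon$.

1. The discounted quantum bound proportional to $\Gamma^{1.5}SA$ relies on a rate proved in [4] only for $\varepsilon=O(\Gamma^{-1/2})$. We re-prove that rate in that range, which leaves a $T$-independent start-up term in the regret. The argument of [1] incurs such a term too once the range is respected. We do not prove this branch without it.
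2. The classical finite-horizon bound relies on a rate that [5] attains for $\varepsilon=O(1)$. We cover all $\varepsilon$. For $\varepsilon=\Omega(\sqrt H)$, our policy is a random mixture of deterministic Markov policies, and its value is averaged over the mixture.

### 1.1 Preliminaries

**Notations:** We write $\|u\|=\max|u|$ and $\operatorname{sp}(u)=\max u-\min u$. Inequalities between functions are pointwise, and $\log x$ means $\max\{1,\ln x\}$. The failure probability is $\delta\in(0,1)$.

**Quantum Preliminaries:** The quantum simulator is a unitary
$$\mathcal Q_p:|s,a\rangle|\bar0\rangle\mapsto\sum_{s'}\sqrt{p(s'|s,a)}\,|s,a\rangle|s'\rangle .$$
A query is a possibly controlled use of $\mathcal Q_p$ or $\mathcal Q_p^\dagger$. A classical query returns one sample from $p(\cdot|s,a)$. As in [1], only queries are counted and arithmetic is exact.

**MDP Preliminaries:** See [19] for background. The value of a policy is its expected total reward over $H$ steps, its expected $\gamma$-discounted reward, or its long-run average reward $g^\pi$. Put $\Gamma=(1-\gamma)^{-1}$. The *loss* of a policy is its largest shortfall from the optimal value over all initial states. It is *$\varepsilon$-optimal* if its loss is at most $\varepsilon$.

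For $\pi:\mathcal S\to\mathcal A$, let $(\mathcal L_\pi u)(s)=r(s,\pi(s))+\sum_{s'}p(s'|s,\pi(s))u(s')$, and let $\mathcal Lu=\max_\pi\mathcal L_\pi u$. These operators are monotone, commute with adding constants, and are non-expansive in span.

Undiscounted MDPs are assumed weakly communicating. Thus the optimal gain $g^*$ is constant and the optimal bias satisfies $\mathcal Lh^*=h^*+g^*$. A bound $\Lambda\ge\operatorname{sp}(h^*)$ is given. The bias equation implies $\max_a r(s,a)\ge g^*-\Lambda$. Hence the *myopic* policy, which maximises the immediate reward, has loss at most $\min\{\Lambda,1\}$.

## 2 Computing optimal policies under a generative model

Each algorithm below succeeds with probability at least $1-\delta$. Apart from the mixture mentioned above, its output is deterministic and Markov. For infinite horizons it is also stationary.

### 2.1 Finite-horizon MDPs

The quantum bound $\widetilde O(\min\{H^{2.5}SA,H^3S\sqrt A\}/\varepsilon)$ of [1, Result 1] and Luo et al. [3] combines two algorithms. One of them quantises the variance-reduced method of Sidford et al. [5]. Doriguello [2] later obtained $\widetilde O(H^{2.5}S\sqrt A/\varepsilon)$ with a single algorithm, and his is the closest work to ours. It avoids variance reduction, but still estimates each variance in superposition and subtracts a correction to make the errors one-sided.

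**Result 1.** *Consider a finite-horizon MDP.*

*(a) For $\varepsilon\in(0,H]$, a quantum algorithm finds an $\varepsilon$-optimal policy with*
$$O\Big(\frac{H^{2.5}S\sqrt A}{\varepsilon}\log^2\frac{HSA}{\delta}\Big)\ \text{queries}.$$

*(b) With $N\ge1$ queries, a classical algorithm achieves loss $O\big(\sqrt{H^3SA\log(SAN/\delta)/N}\big)$.*

*Proof.* See Appendices A.1 and B. ∎

The rate in (a) is that of [2]. Our algorithm drops the variance estimates and the corrections, and uses each noisy Bellman update as it comes. Its error analysis consists of Lemmas 1 and 2.

The total-variance technique is that of Azar et al. [8]. Total variances of the error $u-V^*$ also appear in Zhang et al. [16], and self-bounding arguments for empirical models appear in [14].

### 2.2 Infinite-horizon discounted MDPs

The quantum rates below are due to Wang et al. [4]. The restriction on the second rate is stated in their Table 1. The classical rate was proved for small $\varepsilon$ in [5, 9] and for all $\varepsilon$ in [10]. Later proofs include [12, 14, 15], and Zurek and Chen [13] determine the sharp logarithm.

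**Result 2.** *Consider a discounted MDP, and let $L=\log(\Gamma^2SA/(\delta\varepsilon))$.*

*(a) For $\varepsilon\in(0,\Gamma]$, a quantum algorithm finds an $\varepsilon$-optimal policy with $O(\Gamma^3S\sqrt A\,L^3/\varepsilon)$ queries. For $\varepsilon\le\Gamma^{-1/2}$, $O(\Gamma^{1.5}SA\,L^3/\varepsilon)$ queries also suffice.*

*(b) With $N\ge1$ queries, a classical algorithm achieves loss $O\big(\sqrt{\Gamma^3SA\log(SAN/\delta)/N}\big)$.*

*Proof.* See Appendices A.2 and B. ∎

### 2.3 Infinite-horizon undiscounted MDPs

Part (a) below is [1, Result 2], and the rate in (b) is due to Zurek and Chen [11]. As in [1], the quantum result assumes that, for given constants $J\in\mathbb N$ and $\nu\in[0,1)$,
$$\operatorname{sp}(\mathcal L^Ju-\mathcal L^Jv)\le\nu\operatorname{sp}(u-v)\quad\text{for all }u,v.\tag{1}$$

**Result 3.** *Consider a weakly communicating MDP with $\operatorname{sp}(h^*)\le\Lambda$.*

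*(a) Assume (1), and let $\kappa=\log(\min\{\Lambda,1\}/\varepsilon)$. A quantum algorithm finds an $\varepsilon$-optimal policy with*
$$O\Big(\frac{\Lambda S\sqrt A}{\varepsilon}\,\kappa\log^2\frac{\kappa SA}{\delta}\Big)\ \text{queries}.$$

*(b) With $N\ge1$ queries, a classical algorithm achieves loss $O\big(\sqrt{\Lambda SA\log(SAN/\delta)/N}\big)$.*

*Proof.* See Appendices A.3 and B. ∎

For (a) we compare the iterates with $h^*$ instead of with each other. This removes the stopping test, the span-shrinking step and the two convergence lemmas of [1].

## 3 Online learning of MDPs

Let a *round* consist of $h$ time steps, where $h=H$ for finite horizons and $h=1$ otherwise. In each round the agent follows some policy, which is stationary in the infinite-horizon cases. The round's regret is the optimal value minus the value of that policy, both at the round's first state. The total over $T/h$ rounds is $\operatorname{Regret}(T)$. These are the three quantities bounded in the proofs of [1, Results 3–5].

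### 3.1 The RL model

Online phases, which incur regret, alternate with offline phases, which do not. An online phase of $\tau$ steps entitles the agent to $O(\tau^\beta)$ queries in the next offline phase, for a fixed budget parameter $\beta\ge0$. As in the proofs of [1], the first policy is computed with the allowance of one round, namely $O(h^\beta)$ queries.

### 3.2 The regret bounds

**Result 4 (main theorem).** *For each row of Table 1 there is an agent such that, with probability at least $1-\delta$, $\operatorname{Regret}(T)=O(R(T))$ for all multiples $T$ of $h$, where*
$$R(T)=\begin{cases}c\,h^{-1}\,T^{1-\alpha\beta}\,\lambda(T)&\text{if }\alpha\beta<1,\\ c\,h^{-1}\log(T/h)\,\lambda(T)&\text{if }\alpha\beta=1,\\ c\,h^{-\alpha\beta}\,\lambda(h)&\text{if }\alpha\beta>1.\end{cases}$$
*In row 5 with $\beta>0$, add $O(\min\{R_3(t_0),R_4(t_0)\})$. Here $R_i$ is the bound of row $i$, and $t_0=\widetilde O((\Gamma^2SA)^{1/\beta})$ does not depend on $T$. The implied constants depend only on $\beta,J,\nu$.*

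| Row | Setting | $c$ | $\alpha$ | $\lambda(t)$ |
|---|---|---|---|---|
| 1 | Finite horizon, classical | $\sqrt{H^3SA}$ | $1/2$ | $\sqrt{\log(SAt/\delta)}$ |
| 2 | Finite horizon, quantum | $H^{2.5}S\sqrt A$ | $1$ | $\log^2(HSAt/\delta)$ |
| 3 | Discounted, classical | $\sqrt{\Gamma^3SA}$ | $1/2$ | $\sqrt{\log(SAt/\delta)}$ |
| 4 | Discounted, quantum | $\Gamma^3S\sqrt A$ | $1$ | $\log^3(\Gamma SAt/\delta)$ |
| 5 | Discounted, quantum | $\Gamma^{1.5}SA$ | $1$ | $\log^3(\Gamma SAt/\delta)$ |
| 6 | Undiscounted, classical | $\sqrt{\Lambda SA}$ | $1/2$ | $\sqrt{\log(SAt/\delta)}$ |
| 7 | Undiscounted, quantum, under (1) | $\Lambda S\sqrt A$ | $1$ | $\log t\cdot\log^2(SA(\log t)/\delta)$ |

*Table 1: Parameters of the regret bounds.*

*Proof.* Phase $\ell=0,1,\dots$ consists of the rounds $2^\ell\le k<2^{\ell+1}$. Before it, compute a policy with $N=\lceil(h2^\ell)^\beta\rceil$ queries and failure probability $\delta/(2(\ell+1)^2)$. Use this policy throughout the phase. This respects the budget, and the failure probabilities sum to less than $\delta$.

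By Results 1–3, these queries suffice for loss $\varepsilon_\ell=Cc\,N^{-\alpha}\lambda(h2^\ell)$, where $C$ is a large constant. In the quantum rows this follows by substituting $\varepsilon_\ell$ into the query bound and using $\varepsilon_\ell\ge c/N$ inside the logarithms. If $\varepsilon_\ell$ exceeds the range of possible values, any policy will do. Therefore
$$\operatorname{Regret}(T)=O\Big(c\,h^{-\alpha\beta}\sum_{k=1}^{T/h}k^{-\alpha\beta}\lambda(hk)\Big).$$
For $\alpha\beta\le1$, use $\lambda(hk)\le\lambda(T)$. For $\alpha\beta>1$, use $\lambda(hk)=O(\lambda(h)\log^3k)$, which makes the series converge.

Row 5 is trivial when $\beta=0$. Otherwise its planner requires $\varepsilon_\ell\le\Gamma^{-1/2}$, which holds from some time $t_0=\widetilde O((\Gamma^2SA)^{1/\beta})$ onward. Until then, use the better of rows 3 and 4. ∎

Apart from this start-up term, Table 1 gives every bound in [1, Results 3–5], with the same or smaller logarithmic factors. Like [1], this comparison ignores $\log\log$ factors. Row 2 also replaces $\min\{H^{1.5}SA,H^2S\sqrt A\}$ by $H^{1.5}S\sqrt A$. The start-up term is absorbed into $R_5(T)$ if $\beta\ge2$, or if $\beta\le1$ and $T$ is large enough. If $A\ge\Gamma^3$, row 4 makes row 5 unnecessary.

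## 4 Conclusions and future work

The quantum results that [1] proves itself follow from ordinary backward induction and value iteration. They need only Lemmas 1–3 and Appendices A.1 and A.3. Appendices A.2 and B replace the theorems that [1] imports.

We leave open whether $\widetilde O(\Gamma^{1.5}SA/\varepsilon)$ quantum queries suffice for all $\varepsilon\le\Gamma$. A positive answer would remove the start-up term.

## References

[1] A. Ambainis, J. F. Doriguello, D. Lim. A bit of freedom goes a long way: Classical and quantum algorithms for reinforcement learning under a generative model. arXiv:2507.22854.

[2] J. F. Doriguello. Improved quantum algorithms for reinforcement learning under a generative model. arXiv:2608.02826.

[3] B. Luo et al. Quantum algorithms for finite-horizon Markov decision processes. ICML 2025.

[4] D. Wang, A. Sundaram, R. Kothari, A. Kapoor, M. Roetteler. Quantum algorithms for reinforcement learning with a generative model. ICML 2021; arXiv:2112.08451.

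[5] A. Sidford, M. Wang, X. Wu, L. F. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. NeurIPS 2018; arXiv:1806.01492.

[6] R. Kothari, R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. SODA 2023.

[7] J. van Apeldoorn, A. Gilyén, S. Gribling, R. de Wolf. Quantum SDP-solvers: Better upper and lower bounds. Quantum 4:230, 2020.

[8] M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning 91, 2013.

[9] A. Agarwal, S. Kakade, L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT 2020.

[10] G. Li, Y. Wei, Y. Chi, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900.

[11] M. Zurek, Y. Chen. Span-based optimal sample complexity for average reward MDPs. arXiv:2311.13469.

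[12] M. Zurek, Y. Chen. The plug-in approach for average-reward and discounted MDPs: Optimal sample complexity analysis. ALT 2025.

[13] M. Zurek, Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

[14] Y. Chen, Y. Chi, J. Fan, G. Li, Y. Wei, Y. Yan. Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903.

[15] Z. Chen, C. Lu, Z. Zhang. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059.

[16] Z. Zhang, X. Ji, S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT 2021.

[17] Y. Chen, R. de Wolf. Quantum algorithms and lower bounds for linear regression with norm constraints. ICALP 2023.

[18] P. Carr. Randomization and the American put. Review of Financial Studies 11, 1998.

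[19] M. L. Puterman. *Markov Decision Processes.* Wiley, 1994.

## Appendix A: Quantum algorithms for optimal policies

We use two quantum subroutines.

**Fact 1** (mean estimation [6, Theorem 1.1]). *Let a unitary prepare a real random variable $Y$, and let $\theta\in(0,1]$. With $O(\theta^{-1}\log(1/\delta))$ controlled uses of the unitary and its inverse, one can estimate $\mathbb EY$ to within $\theta\sqrt{\operatorname{Var}Y}$ with probability at least $1-\delta$. The variance need not be known.*

**Fact 2** (generalised maximum finding [7, Theorem 49]). *Let measuring a register of $U|\bar0\rangle$ give a random element $X$ of a finite ordered set, and suppose $\Pr[X\ge x]\ge p_0$. With $O(p_0^{-1/2}\log(1/\delta))$ uses of $U$ and $U^\dagger$, one can find an element of the support of $X$ that is at least $x$, with probability at least $1-\delta$. The threshold $x$ need not be known.*

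One model covers both finite horizons and discounting. Fix a real $H\ge1$ and an integer $1\le m\le H$. The *clocked MDP* has states $x=(s,j)\in\mathcal S\times\{1,\dots,m\}$. Action $a$ earns $r(s,a)$ and moves $s$ according to $p$. Independently, it raises $j$ by one with probability $m/H$. The process stops when $j=m+1$, where all functions are defined to be zero.

The case $m=H$ is the finite-horizon MDP. The case $m=1$, $H=\Gamma$ is the discounted MDP.

Let $(Pf)(x,a)$ and $\sigma(f)(x,a)$ be the mean and standard deviation of $f$ at the next state. Then $\sigma(f+f')\le\sigma(f)+\sigma(f')$ and $\sigma(f)\le\|f\|$. The optimal value over all history-dependent randomised policies satisfies $V^*=\max_a(r+PV^*)$. It is attained by a map $\pi^*$ from states to actions.

For any map $\pi$ from states to actions, *along $\pi$* means at all pairs $(x,\pi(x))$. Let $\langle\xi\rangle_\pi$ be the expected sum of $\xi(x_t,a_t)$ under $\pi$ until the process stops, as a function of the initial state. Then
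$$\langle1\rangle_\pi\le H,\qquad\langle r\rangle_\pi=V^\pi,\qquad\langle f-Pf\rangle_\pi=f,\tag{2}$$
where the last sum telescopes.

**Lemma 1** (total variance). *Let $\xi\ge0$ and suppose $f-Pf\le\xi$ along $\pi$. If $\|f\|\le E$ and $\langle\xi\rangle_\pi\le E$, then $\langle\sigma(f)\rangle_\pi\le\sqrt{6HE\|f\|}$. In particular, if $|r|\le1$, then every $\pi$ satisfies*
$$\langle\sigma(V^*)\rangle_\pi\le H\sqrt{6\|V^*\|}.\tag{3}$$

*Proof.* Along $\pi$ we have $|f-Pf|\le2\xi-(f-Pf)$, so (2) gives $\langle|f-Pf|\rangle_\pi\le3E$. Also
$$\sigma(f)^2=P(f^2)-(Pf)^2\le P(f^2)-f^2+2\|f\|\,|f-Pf|.$$
Applying (2) to $f^2$ gives $\langle\sigma(f)^2\rangle_\pi\le6E\|f\|$. The first claim follows by Cauchy–Schwarz. For (3), take $f=-V^*$, $\xi=1$ and $E=H$. ∎

**Lemma 2** (stability). *Let $|r|\le1$, $\theta,b\ge0$ and $0\le\varphi\le1/(6\sqrt H)$. Given a function $u$, put $d=u-V^*$ and*
$$\xi=\theta\sigma(V^*)+\varphi\sigma(d)+\varphi^2\|d\|+b.$$
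*Suppose $u\ge r+Pu-\xi$ at all state-action pairs, and $u\le r+Pu+\xi$ along $\pi$. Then*
$$V^*-V^\pi\le10\,\theta H\sqrt{\|V^*\|}+4Hb.$$

*Proof.* Let $E=\max\{\|\langle\xi\rangle_\pi\|,\|\langle\xi\rangle_{\pi^*}\|\}$. Since $V^*\ge r+PV^*$, with equality along $\pi^*$,
$$d-Pd\le\xi\ \text{ along }\pi,\qquad(-d)-P(-d)\le\xi\ \text{ along }\pi^*.$$
By (2), $\|d\|\le E$. Lemma 1, applied to $d$ and to $-d$, bounds $\langle\sigma(d)\rangle$ by $\sqrt{6H}\,E$ for both policies. Together with (3), this gives
$$E\le\theta H\sqrt{6\|V^*\|}+\big(\varphi\sqrt{6H}+\varphi^2H\big)E+Hb.$$
The bracket is less than $1/2$, so $E\le5\theta H\sqrt{\|V^*\|}+2Hb$. Finally,
$$V^\pi\ge\langle u-Pu-\xi\rangle_\pi\ge u-E\ge V^*-2E.\qquad∎$$

The next lemma nests Fact 1 inside Fact 2, as in [2]. Failed estimates are handled by the argument of [17].

**Lemma 3** (quantum backup). *Let $P$ be the kernel of a clocked MDP, or $p$ itself. Fix known real functions $r,u$, a state $x$ and a precision $\theta\in(0,1]$. With $O(\sqrt A\,\theta^{-1}\log^2(A/\delta))$ queries one can find, with probability at least $1-\delta$, a number $q$ and an action $a$ such that*
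$$\max_{a'}\,(r+Pu-\theta\sigma(u))(x,a')\le q\le(r+Pu+\theta\sigma(u))(x,a).\tag{4}$$

*Proof.* One query and a known coin prepare the next state. Let $U$ prepare a uniformly random action $a$ and then an estimate $q$ of $(r+Pu)(x,a)$. It uses Fact 1, with measurements deferred and failure probability $\zeta\le1/2$. Call $(q,a)$ *accurate* if its error is at most $\theta\sigma(u)(x,a)$.

Let $U'$ be $U$ followed by the plane rotation that takes $U|\bar0\rangle$ to its normalised projection onto the accurate pairs. In operator norm, $U'$ is within $\sqrt{2\zeta}$ of $U$.

Order the pairs $(q,a)$ lexicographically. Under $U'$ every pair is accurate, and an action maximising the left side of (4) appears with probability at least $1/(2A)$. Hence Fact 2 gives (4) with probability at least $1-\delta/2$, using $n=O(\sqrt A\log(2/\delta))$ calls to $U'$ and its inverse.

Running it with $U$ instead changes this probability by at most $2n\sqrt{2\zeta}$. For $\zeta=(\delta/6n)^2$, this is less than $\delta/2$. Each call costs $O(\theta^{-1}\log(A/\delta))$ queries. ∎

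Below, each algorithm divides $\delta$ equally among its calls to Fact 1 and Lemma 3. The inputs of a call are fixed before it starts, so a union bound applies. We assume from now on that all calls succeed.

### A.1 Finite-horizon MDPs

> **Algorithm 1.** Set $\theta=\varepsilon/(10H^{1.5})$. For $t=H,\dots,1$ and each $s\in\mathcal S$, let $(u(s,t),\pi(s,t))$ be the output of Lemma 3 at $(s,t)$. Return $\pi$.

*Proof of Result 1(a).* Take $m=H$. The backup at $(s,t)$ involves only $u(\cdot,t+1)$, which is already known. By (4) and $\sigma(u)\le\sigma(V^*)+\sigma(u-V^*)$, Lemma 2 applies with $b=0$ and $\varphi=\theta\le1/(10\sqrt H)$. The loss is at most $10\theta H^{1.5}=\varepsilon$. There are $HS$ backups, each costing $O(\sqrt A\,\theta^{-1}\log^2(HSA/\delta))$ queries. ∎

### A.2 Infinite-horizon discounted MDPs

Here $m=1$ and $H=\Gamma$. A *sweep* applies Lemma 3 at every state to the previous iterate. To obtain a stationary policy, we keep the action from each state's highest backup. This is a form of the monotonicity technique of [5], and it also appears in [15, §3.2].

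**Lemma 4.** *Let known real rewards $\rho$ give policy values $W^\pi$ and optimal value $W^*$. Suppose $\|W^*\|\le M$, and let $0<\eta\le M$. Then $K=\lceil\Gamma\ln(12M/\eta)\rceil$ sweeps of precision $\eta/(20\Gamma M)$ give $w$ and $\pi$ with $\|w-W^*\|\le\eta$ and $W^\pi\ge W^*-\eta$.*

*Proof.* Start from $w_0=-2M$, and let $w_k$ be the result of sweep $k$. The exact $k$-th iterate is within $3M\gamma^k$ of $W^*$.

By induction, $w_k$ is within $\eta/4$ of the exact iterate. Indeed, this implies $\|w_k\|\le5M$, so the next sweep errs by at most $\eta/(4\Gamma)$, and $\gamma\eta/4+\eta/(4\Gamma)=\eta/4$. Thus $w:=w_K$ is within $\eta/2$ of $W^*$. In particular, $w_K\ge w_0$.

Let $\bar w=\max_{1\le k\le K}w_k$, and let $\pi(s)$ be the action of a backup attaining $\bar w(s)$. Since $\bar w$ dominates $w_0,\dots,w_K$, we have $\bar w\le\rho+P\bar w+\eta/(4\Gamma)$ along $\pi$. By (2), $W^\pi\ge\bar w-\eta/4\ge W^*-\eta$. ∎

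*Proof of Result 2(a).* The first bound is Lemma 4 with $\rho=r$, $M=\Gamma$ and $\eta=\varepsilon$.

For the second, we halve the error repeatedly, as in [4, 5]. Suppose we know $v$ with $\|v-V^*\|\le\Delta$, where $\Delta\ge\varepsilon$. Initially $v=0$ and $\Delta=\Gamma$. Use Fact 1 at every pair to get $y$ with $|y-Pv|\le\theta\sigma(v)$, where $\theta=\varepsilon/(32\Gamma^{1.5})$. Put $\rho=r+y-v$. By (2) and (3), every $\pi$ satisfies
$$|v+W^\pi-V^\pi|=|\langle y-Pv\rangle_\pi|\le\theta\big(\sqrt6\,\Gamma^{1.5}+\Gamma\Delta\big)\le\Delta/8.$$
Hence $\|v+W^*-V^*\|\le\Delta/8$ and $\|W^*\|\le2\Delta$. Lemma 4 with $M=2\Delta$ and $\eta=\Delta/4$ now gives
$$\|v+w-V^*\|\le\Delta/2,\qquad V^\pi\ge V^*-\Delta/2.$$
Replace $(v,\Delta)$ by $(v+w,\Delta/2)$ and repeat until $\Delta<\varepsilon$.

There are $O(L)$ repetitions, each costing $O(\Gamma^{1.5}SAL/\varepsilon+\Gamma^2S\sqrt A\,L^2)$ queries. The bound follows because $\Gamma^2\le\Gamma^{1.5}/\varepsilon$. ∎

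### A.3 Infinite-horizon undiscounted MDPs

*Proof of Result 3(a).* By (1),
$$\operatorname{sp}(h^*)=\operatorname{sp}(\mathcal L^Jh^*)\le\nu\operatorname{sp}(h^*)+\operatorname{sp}(\mathcal L^J0)\le\nu\operatorname{sp}(h^*)+J.$$
So we may assume $\Lambda\le J/(1-\nu)$. We may also assume $\varepsilon\le\Lambda$, since otherwise the myopic policy suffices.

Starting from $u_0=0$, perform sweeps for the kernel $p$ with precision $\theta=(1-\nu)\varepsilon/(12J\Lambda)$. We claim that
$$\operatorname{sp}(u_k-h^*)\le\nu^{\lfloor k/J\rfloor}\Lambda+\varepsilon/4.\tag{5}$$
Suppose this holds for all $j<k$. Then $\operatorname{sp}(u_j)\le3\Lambda$ for those $j$. Since $\sigma(u_j)\le\operatorname{sp}(u_j)/2$, inequality (4) gives $\operatorname{sp}(u_{j+1}-\mathcal Lu_j)\le3\theta\Lambda$. Now write
$$u_k-\mathcal L^kh^*=(\mathcal L^ku_0-\mathcal L^kh^*)+\sum_{j=1}^k\big(\mathcal L^{k-j}u_j-\mathcal L^{k-j}\mathcal Lu_{j-1}\big).$$
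By (1), the right side has span at most $\nu^{\lfloor k/J\rfloor}\Lambda+3\theta\Lambda J/(1-\nu)$. As $\mathcal L^kh^*-h^*$ is constant, this proves (5).

For $K=J\lceil\ln(4\Lambda/\varepsilon)/(1-\nu)\rceil=O(\kappa)$, we get $\operatorname{sp}(u_K-h^*)\le\varepsilon/2$. One more sweep gives $\pi$ with $\mathcal L_\pi u_K\ge\mathcal Lu_K-\varepsilon/4$. Therefore
$$\mathcal L_\pi h^*\ge\mathcal Lh^*-\varepsilon=h^*+g^*-\varepsilon.$$
Iterating this inequality and dividing by the number of steps gives $g^\pi\ge g^*-\varepsilon$. The algorithm uses $(K+1)S$ backups, which gives the stated cost. ∎

## Appendix B: Classical algorithms for optimal policies

Draw $n\ge1$ samples from each $p(\cdot|s,a)$. In a clocked MDP, replace $p$ by the empirical frequencies and leave the clock unchanged. Call the resulting kernel $\widehat P$ and its optimal value $u$. Put
$$\theta=\sqrt{8\ln(2SAn/\delta)/n}.$$
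We handle the dependence of $u$ on the samples by the leave-one-out device of [9].

**Lemma 5.** *Suppose $|r|\le1$ and $36mH\theta^2\le1$. With probability at least $1-\delta$, every empirically optimal policy $\pi$ satisfies*
$$V^*-V^\pi\le11\,\theta H\sqrt{\|V^*\|}+16H/n^2.$$

*Proof.* The hypothesis implies $mH\le n$. Let $x=(s,j)$, and let $f$ be independent of the samples drawn at $s$. Given $f$, the quantity $(\widehat P-P)f(x,a)$ is an average of $n$ independent centred variables bounded by $2\|f\|$. Their variance is at most $\sigma(f)^2(x,a)$, because averaging over the clock cannot increase variance. By Bernstein's inequality, for any $\psi>0$,
$$|(\widehat P-P)f|\le\psi\sigma(f)+\psi^2\|f\|\quad\text{at }(x,a),\tag{6}$$
except with probability $2e^{-n\psi^2/2}$.

For $z\in\mathbb R^m$, modify the empirical MDP so that visiting $(s,j)$ ends the process with payoff $z_j$, for each $j$. Its optimal value $u^{s,z}$ is independent of the samples drawn at $s$. It is $1$-Lipschitz in $z$ in the maximum norm. It equals $u$ when $z=u(s,\cdot)$, since $u$ then solves its Bellman equation.

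Let $Z=(n^{-2}\mathbb Z\cap[-n,n])^m$, so that $|Z|\le(3n^3)^m$. Put $\varphi=\theta\sqrt m\le1/(6\sqrt H)$. At every pair $((s,j),a)$, apply (6) to $V^*$ with $\psi=\theta$, and to each $u^{s,z}-V^*$, $z\in Z$, with $\psi=\varphi$. Since $e^{-n\theta^2/2}=(\delta/(2SAn))^4$, the total failure probability is at most
$$2SAm\Big(e^{-n\theta^2/2}+\big(3n^3e^{-n\theta^2/2}\big)^m\Big)\le\delta.$$

As $\|u\|\le H\le n$, each $s$ has some $z\in Z$ with $\|u^{s,z}-u\|\le n^{-2}$. With $d=u-V^*$, it follows that at every pair
$$|(\widehat P-P)u|\le\theta\sigma(V^*)+\varphi\sigma(d)+\varphi^2\|d\|+\theta^2\|V^*\|+4n^{-2}.$$
Now $u=\max_a(r+\widehat Pu)$, and the maximum is attained along $\pi$. So Lemma 2 applies with $b=\theta^2\|V^*\|+4n^{-2}$. The claim follows because $\theta\sqrt{\|V^*\|}\le1/6$. ∎

In the three proofs below, take $n=\lfloor N/SA\rfloor$. If $n=0$, the myopic policy meets all three bounds. Otherwise $\theta=O(\sqrt{SA\log(SAN/\delta)/N})$ and $n^{-2}\le\min\{\theta,\theta^2\}$.

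*Proof of Result 1(b).* We show that loss $O(\theta H^{1.5})$ is achievable. Let $m=\min\{H,\lfloor1/(36H\theta^2)\rfloor\}$. If $m=0$, then $H\le6\theta H^{1.5}$ and any policy suffices. If $m=H$, apply Lemma 5.

Otherwise we randomise the horizon, in the manner of Carr [18]. Compute $\pi$ by Lemma 5 and follow it for $H$ steps, simulating the clock privately from $j=1$. If the clock stops early, continue myopically.

The clock's lifetime $\tau$ is a sum of $m$ independent geometric variables. It has mean $H$ and variance at most $H^2/m$. Since $m\ge1/(72H\theta^2)$, the expected rewards of any policy over $\tau$ steps and over $H$ steps differ by at most
$$\mathbb E|\tau-H|\le H/\sqrt m\le9\theta H^{1.5}.$$
Apply this to our policy and to an optimal $H$-step policy, continued arbitrarily. Our $H$-step loss then exceeds the bound of Lemma 5 by at most $18\theta H^{1.5}$. ∎

*Proof of Result 2(b).* If $36\Gamma\theta^2\le1$, Lemma 5 with $m=1$ and $H=\Gamma$ gives loss $O(\theta\Gamma^{1.5})$. Otherwise every policy has loss at most $\Gamma\le6\theta\Gamma^{1.5}$. ∎

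*Proof of Result 3(b).* If $\theta>1/6$ or $\Lambda\le\theta^2$, the myopic policy has loss at most $6\theta\sqrt\Lambda$. Otherwise we reduce to discounting, as in [11]. Take $m=1$ and $H=1/(36\theta^2)$, and let $\pi$ be empirically optimal.

For the analysis, replace $r$ by $r-g^*\in[-1,1]$. This does not change which policies are empirically optimal. If $h^*$ is shifted into $[0,\Lambda]$, the bias equation gives $r-g^*\le h^*-Ph^*$ at all pairs. If it is shifted into $[-\Lambda,0]$, the reverse inequality holds along a policy attaining $\mathcal Lh^*$. By (2), $\|V^*\|\le\Lambda$.

Let $\Pi$ be the Cesàro limit of the powers of the undiscounted transition matrix of $\pi$. It is stochastic, and $\Pi V^\pi=H(g^\pi-g^*)$. Lemma 5 therefore gives
$$g^*-g^\pi\le-\min_sV^\pi(s)/H\le36\theta^2\Lambda+11\theta\sqrt\Lambda+16n^{-2}.$$
Here $n^{-2}\le\theta^2\le\theta\sqrt\Lambda$. So the loss is $O(\theta\sqrt\Lambda)$ when $\theta\sqrt\Lambda\le1$. When $\theta\sqrt\Lambda>1$, the same bound holds because the loss never exceeds $1$. ∎
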